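# The asymptotic complexity of monotone recognition on powers of an arbitrary poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification, by queries, of a monotone function on the Cartesian power $R^n$ of a fixed finite poset $R$ that is not an antichain. Korobkov proved in 1965 that for binary functions the worst-case number of queries has order $|R|^n/\sqrt n$. We determine the constant: it is $\sqrt{2/\pi}/\sigma(R)$, where $\sigma^2(R)$ is the variance of the poset. We also obtain the asymptotic complexity for functions with values in any finite poset that is not an antichain. The algorithm splits the coordinates into two groups and traverses them in opposite directions. With a random split, its worst-case expected cost matches the cost of merely verifying the hardest function, up to a relative error exponentially small in $n$. Almost all binary monotone functions require asymptotically half the worst-case number of queries.

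*Keywords:* Monotone function; Partially ordered set; Recognition

## 1. Introduction and preliminaries

Recognition of monotone functions is a common model in diagnostics, discrete optimization and data mining. The best known results, due to G. Hansel, V. Alekseev and A. Serzhantov [10,2,18], concern products of chains. In applications, however, the values of an attribute are often only partially ordered. For example, a component of a device may have several incomparable kinds of damage. Whether a device with $n$ such components works is a monotone function on a power $R^n$, and each query is an experiment.

V. Korobkov [15] found the order of the complexity in this general model. L. Aslanyan and H. Sahakyan [3] returned to his estimate in search of closed-form expressions for the complexity on grids. In this paper we find such an expression for every $R$. The poset need not be ranked, and no partition into chains is constructed.

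Let $P=R_1\times\cdots\times R_n$ be a product of finite posets with the component-wise order. Its elements are called *vertices*. Two comparable vertices that differ in exactly one coordinate are *neighbors*. Let $Q$ be a finite poset of *height* $h\ge1$, meaning that its longest chain has $h+1$ elements. A function $f:P\to Q$ is *monotone* if $u\le v$ implies $f(u)\le f(v)$.

An unknown monotone $f$ is given by an oracle that returns $f(v)$ on the query $v$. Let $\phi(P,Q)$ be the least worst-case number of queries of a deterministic algorithm that identifies $f$. Let $\phi^*(P,Q)$ be the least worst-case expected number for a randomized algorithm that never errs. Put $\phi_R(n)=\phi(R^n,\{0,1\})$.

For a monotone $g:P\to\{0,\dots,h\}$ define
$$g_-(v)=\max_{u<v}g(u),\qquad g_+(v)=\min_{u>v}g(u).$$
Here and below an empty maximum is $0$ and an empty minimum is $h$. Restricting $u$ to the neighbors of $v$ gives the same values. Call $v$ *free* if $g_-(v)<g_+(v)$. For $h=1$ the free vertices are the lower units and upper zeros.

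Let $\chi(P,h)$ be the largest number of free vertices of any such $g$. The value at a free vertex can be changed alone without destroying monotonicity, so that vertex must be queried. Identifying $\{0,\dots,h\}$ with a longest chain of $Q$, we get
$$\chi(P,h)\le\phi^*(P,Q)\le\phi(P,Q).\tag{1.1}$$
The free vertices also determine $g$, since they include the lower units and upper zeros of each indicator of $\{g\ge j\}$, $1\le j\le h$. Thus $\chi$ is the worst-case cost of verifying a correctly guessed $g$.

A *representation* of $R$ is a map $x:R\to\mathbb R$ with $x(q)-x(p)\ge1$ whenever $p<q$. The *variance* of $R$ (see [1,6]) is
$$\sigma^2(R)=\min_x\frac1{|R|}\sum_{r\in R}x(r)^2 .$$
It is positive unless $R$ is an antichain.

For a fixed $k$-element poset $R$ that is not an antichain we prove that
$$\phi_R(n)\sim\frac1{\sigma(R)}\sqrt{\frac2\pi}\;\frac{k^n}{\sqrt n}\qquad(n\to\infty).\tag{1.2}$$
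This is a special case of Theorem 5, which allows different factors of bounded size and any $Q$ of height $h\ge1$, even one growing with $n$. For randomized algorithms we prove a much more precise statement (Theorem 6): for all $n$,
$$0\le\phi^*(R^n,Q)-\chi(R^n,h)\le 2k\left(k-\tfrac12\right)^n.$$
For almost all binary monotone functions, half of (1.2) is asymptotically necessary and sufficient (Theorem 7).

As an example take the pentagon, formed by the chains $0<a<b<1$ and $0<c<1$. It is not ranked, so its powers have no middle levels. The optimal representation takes the values $-\frac32,-\frac12,\frac12,\frac32$ on the longer chain and $0$ at $c$. Hence $\sigma=1$ and $\phi_R(n)\sim5^n\sqrt{2/(\pi n)}$.

Section 2 reviews earlier results. Section 3 introduces the splitting and the tools for its analysis. Section 4 contains the algorithms and their complexities, and Section 5 has concluding remarks.

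## 2. Current state/overview

For the binary cube, all three quantities in (1.1) coincide.

**Theorem 1** ([10]). *If $R$ is the two-element chain, then $\phi_R(n)=\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$.*

The estimate for general posets is the following (see also [3, Theorem 2]).

**Theorem 2** ([15]). *If $R$ is not an antichain, there are positive constants $C_1(R)$ and $C_2(R)$ such that*
$$C_1(R)\frac{|R|^n}{\sqrt n}\le\phi_R(n)\le C_2(R)\frac{|R|^n}{\sqrt n}.$$

V. Alekseev extended Hansel's chains to grids.

**Theorem 3** ([2]). *Let $R$ be a $k$-element chain, and let $M$ and $N$ be the two middle levels of $R^n$. Then $|M|+|N|\le\phi_R(n)\le|M|+\lfloor\log_2k\rfloor\,|N|$.*

These bounds agree for $k\le3$. Optimal algorithms for special grids are given in [18]. The different regime of fixed $n$ and growing $k$ is treated in [17,4]. H.-D. Gronau [9] considered $\chi$ for multi-valued functions on grids, and K. Engel [5] studied the recognition of order-preserving maps. We know of no earlier determination of the constant in Theorem 2 for general $R$.

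In [3] the grid is partitioned into binary cubes that can be treated in parallel. For even $k$ this costs asymptotically $4k^n/\sqrt{2\pi n}$ queries. That paper also observes that the loss in Theorem 3 comes from long collinear segments of chains, and that "zigzag" chains would remove it. This observation motivates our two groups of coordinates.

The variance entered the subject through the width, that is, the size of a largest antichain.

**Theorem 4** ([1]; see also [6,7]). *If $R$ is fixed and is not an antichain, the width of $R^n$ is asymptotic to*
$$w=\frac{|R|^n}{\sigma(R)\sqrt{2\pi n}}.\tag{2.1}$$

Thus (1.2) says that recognition costs asymptotically twice the width. Our proofs do not use Theorems 1–4.

## 3. On a splitting of the coordinates

**The sweep.** Split $\{1,\dots,n\}$ into a set $I$ and its complement $J$, and fix a linear extension of each $R_i$. List the vertices of $P$ lexicographically, reading the coordinates in $I$ in increasing order and those in $J$ in decreasing order. The neighbors that precede $v$ are exactly its lower neighbors in the directions of $I$ and its upper neighbors in the directions of $J$.

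The *sweep* visits the vertices in this order. It infers $f(v)$ in each of the following cases:

- a preceding lower neighbor and a preceding upper neighbor have the same value;
- a preceding upper neighbor has a value that is minimal in $Q$;
- a preceding lower neighbor has a value that is maximal in $Q$.

Otherwise it queries $v$. For binary functions on a product of two chains, this is the classical staircase search in a sorted matrix (see [17,4]).

For a monotone $g:P\to\{0,\dots,h\}$, define $g^I_-(v)$ and $g^I_+(v)$ like $g_-(v)$ and $g_+(v)$, but using only the preceding neighbors. Then $g^I_-(v)\le g(v)\le g^I_+(v)$. Put
$$S_I(g)=\{v: g^I_-(v)<g^I_+(v)\}.$$

**Lemma 1.** *For every monotone $f:P\to Q$ there is a monotone $g:P\to\{0,\dots,h\}$ such that, for every $I$, the sweep queries only vertices of $S_I(g)$.*

**Proof.** Let $g(v)+1$ be the largest size of a chain in $Q$ with top element $f(v)$. Comparable vertices with equal values of $g$ have equal values of $f$. Suppose that $g^I_-(v)=g^I_+(v)=j$. If $0<j<h$, both values are attained at preceding neighbors, and the first rule applies. If $j=0$ the second rule applies, and if $j=h$ the third does. ∎

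Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Both preserve monotonicity.

**Lemma 2.** *For all monotone $g,\tilde g:P\to\{0,\dots,h\}$,*
$$|S_I(g\vee\tilde g)|+|S_I(g\wedge\tilde g)|\ge|S_I(g)|+|S_I(\tilde g)|.$$

**Proof.** We compare the contributions of one vertex $v$. Put $[a,b]=[g^I_-(v),g^I_+(v)]$, and define $[\tilde a,\tilde b]$ likewise. The corresponding intervals for $g\vee\tilde g$ and $g\wedge\tilde g$ contain, respectively,
$$[\max(a,\tilde a),\max(b,\tilde b)]\quad\text{and}\quad[\min(a,\tilde a),\min(b,\tilde b)].$$
If $a<b$ and $\tilde a<\tilde b$, both of these have positive length. Their total length is $(b-a)+(\tilde b-\tilde a)$, so at least one has positive length if $a<b$ or $\tilde a<\tilde b$. ∎

**Flows.** The next lemma is the known dual description of the variance [1,6]. We include its short proof.

**Lemma 3.** *Let $x$ be the optimal representation of $R$. There are numbers $\lambda_{pq}\ge0$, for $p<q$, which vanish unless $x(q)-x(p)=1$, such that*
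$$x(r)=\lambda^-(r)-\lambda^+(r),\qquad\text{where}\quad\lambda^-(r)=\sum_{p<r}\lambda_{pr},\quad\lambda^+(r)=\sum_{q>r}\lambda_{rq}.$$
*The average of $x$ over $R$ is $0$. The averages of $\lambda^-$ and $\lambda^+$ both equal $\sigma^2(R)$.*

**Proof.** The $\lambda_{pq}$ are Karush–Kuhn–Tucker multipliers for minimizing $\frac12\sum x(r)^2$ under the linear constraints $x(q)-x(p)\ge1$. Summing the stated identity gives $\sum x(r)=0$. Multiplying it by $x(r)$ before summing gives
$$\sum_r x(r)^2=\sum_{p<q}\lambda_{pq}\bigl(x(q)-x(p)\bigr)=\sum_{p<q}\lambda_{pq}.\qquad∎$$

For the rest of this section, each $R_i$ has at most $k$ elements and is not an antichain. There are finitely many such posets. We fix $x$ and $\lambda$ for each, so implied constants depend only on $k$. Put
$$s^2=\sum_i\sigma^2(R_i)=\Theta(n),\qquad X(v)=\sum_i x_i(v_i).$$
Then $X$ is a representation of $P$. Expectations over $P$ refer to a uniformly random vertex. By the central limit theorem, $X/s$ converges in distribution to a standard normal variable $Z$. We denote its density by $\psi$.

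A pair of neighbors $u<v$ that differ in coordinate $i$ is an *arc* in direction $i$. Its *weight* $\lambda(u,v)$ is the multiplier of the pair $u_i<v_i$ in $R_i$. An arc of positive weight satisfies $X(v)=X(u)+1$. If $\Lambda^-(v)$ and $\Lambda^+(v)$ are the total weights entering and leaving $v$, then
$$\Lambda^-(v)-\Lambda^+(v)=X(v).\tag{3.1}$$

A monotone function $\gamma:P\to\{0,1\}$ *cuts* an arc $(u,v)$ if $\gamma(u)=0$ and $\gamma(v)=1$. Take any nonnegative arc weights $c(u,v)$, and let $D(v)$ be the weight entering $v$ minus the weight leaving $v$. Then
$$\sum_{\text{cut arcs}}c(u,v)=\sum_{\text{all arcs}}c(u,v)\bigl(\gamma(v)-\gamma(u)\bigr)=\sum_v\gamma(v)D(v)\le|P|\,\mathbb E\max(D,0).\tag{3.2}$$

**Balanced split, typical vertices.** The *balanced split* has $I=\{1,\dots,t\}$, where $t$ is least with $\sum_{i\le t}\sigma^2(R_i)\ge s^2/2$. At a vertex consider four sums: the entering and the leaving $\lambda$-weight in the directions of $I$, and the same for $J$. By Lemma 3, each is a sum of independent bounded terms and has mean $s^2/2+O(1)$. Call the vertex *typical* if all four are within $n^{2/3}$ of $s^2/2$. By Hoeffding's inequality, the fraction of non-typical vertices is $e^{-\Omega(n^{1/3})}$.

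**Windows.** A *window of length $\ell$* is a set $\{v:a\le X(v)<a+\ell\}$. Windows take the place of the middle levels.

**Lemma 4.** *(a) Every window of length $2h$ has at most $\chi(P,h)$ vertices. This holds for any representation $X$ of $P$.*

*(b) If $0<\ell=o(s)$, some window of length $\ell$ has at least $(1-o(1))\,\ell|P|/(s\sqrt{2\pi})$ vertices.*

**Proof.** (a) Let $g(v)$ be the number of $j\in\{1,\dots,h\}$ with $X(v)\ge a+2j-1$. This function is monotone. A vertex $v$ of the window satisfies $a+2j-2\le X(v)<a+2j$ for some $j\in\{1,\dots,h\}$. Every $u>v$ then has $g(u)\ge j$, and every $u<v$ has $g(u)\le j-1$. So $v$ is free.

(b) Fix $\varepsilon>0$ and cover $[-\varepsilon s,\varepsilon s)$ by $\lceil2\varepsilon s/\ell\rceil$ half-open intervals of length $\ell$. One of the corresponding windows contains at least the fraction
$$(1-o(1))\,\frac{\ell}{2\varepsilon s}\Pr(|Z|\le\varepsilon)$$
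of all vertices. Now let $\varepsilon\to0$. ∎

## 4. Identification of monotone functions

We consider a deterministic sweep, a randomized sweep, and an algorithm for almost all functions.

**Algorithm 1.**

- Take the balanced split of the coordinates.
- Perform the sweep.

**Theorem 5.** *Fix $k$. Let $P=R_1\times\cdots\times R_n$, where each $R_i$ has at most $k$ elements and is not an antichain, and let $s^2=\sum_i\sigma^2(R_i)$. Let $Q$ be any finite poset of height $h\ge1$. Then $\chi(P,h)$, $\phi(P,Q)$ and the worst-case number of queries of Algorithm 1 are all equal to*
$$(1+o(1))\,\frac{|P|}{\sqrt{2\pi}}\int_{-h/s}^{h/s}e^{-t^2/2}\,dt\tag{4.1}$$
*as $n\to\infty$, uniformly in the factors and in $Q$. In particular, for fixed $R$ and $Q$, neither an antichain,*
$$\phi(R^n,Q)\sim\frac{2h\,|R|^n}{\sigma(R)\sqrt{2\pi n}}.$$

**Proof.** By passing to subsequences, it suffices to treat a sequence of instances with $n\to\infty$ and $h/s\to\tau\in[0,\infty]$.

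We first bound $\chi$ from below. If $\tau>0$, apply Lemma 4(a) to the window $-h\le X<h$ and use the central limit theorem. If $\tau=0$, combine both parts of Lemma 4. In each case $\chi$ is at least (4.1). By (1.1), it remains to bound the cost of Algorithm 1. For $\tau=\infty$ the trivial bound $|P|$ suffices, so let $\tau<\infty$.

Define
$$\omega(t)=\min\{1,e^{(t^2-\tau^2)/2}\}.$$
Both $\omega$ and $\ln\omega$ are Lipschitz with constant $\tau$, and $\omega\equiv1$ when $\tau=0$. Give the arcs the weights
$$c(u,v)=\lambda(u,v)\,\omega\Bigl(\frac{X(u)+1/2}{s}\Bigr).$$
Write $\omega_\pm=\omega((X\pm\frac12)/s)$. The function $D$ of (3.2) equals $\Lambda^-\omega_--\Lambda^+\omega_+$. By (3.1),
$$\frac Ds=\frac Xs\,\omega_--\frac{\Lambda^+}{s^2}\cdot s(\omega_+-\omega_-).$$
Here $\Lambda^+/s^2\to1$ in probability, and $\omega$ is continuously differentiable away from $\pm\tau$. Therefore $D/s$ converges in distribution to
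$$Z\omega(Z)-\omega'(Z)=Z\cdot\mathbf 1_{\{|Z|>\tau\}}.$$
Also $|D|/s\le|X|/s+O(\tau)$, so the second moments of $D/s$ are bounded. It follows that
$$\mathbb E\max(D,0)\sim s\int_\tau^\infty t\psi(t)\,dt=s\,\psi(\tau).\tag{4.2}$$

By Lemma 1 we must estimate $|S_I(g)|$ for an arbitrary monotone $g:P\to\{0,\dots,h\}$. For $1\le j\le h$ let $\gamma_j$ be the indicator of $\{g\ge j\}$, and define two sets:

- $A_j$ consists of the zeros of $\gamma_j$ whose upper neighbors in the directions of $J$ are all units of $\gamma_j$;
- $B_j$ consists of the units of $\gamma_j$ whose lower neighbors in the directions of $I$ are all zeros of $\gamma_j$.

If $v\in S_I(g)$, then $g(v)<g^I_+(v)$ or $g^I_-(v)<g(v)$. Accordingly, $v\in A_{g(v)+1}$ or $v\in B_{g(v)}$.

The function $\gamma_j$ cuts every arc leaving $A_j$ in a direction of $J$, and every arc entering $B_j$ in a direction of $I$. Since $I$ and $J$ are disjoint, no arc is counted twice. Each typical $v\in A_j\cup B_j$ thus accounts for cut arcs of $c$-weight at least
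$$\Bigl(\frac{s^2}2-n^{2/3}\Bigr)e^{-\tau/(2s)}\,\omega(X(v)/s).$$
By (3.2) and (4.2), uniformly in $g$ and $j$,
$$\sum_{\substack{v\in A_j\cup B_j\\ v\text{ typical}}}\omega(X(v)/s)\le(1+o(1))\frac{2\psi(\tau)}s\,|P|.$$
Write $1=(1-\omega)+\omega$ at each typical vertex of $S_I(g)$, sum over $j$, and add the non-typical vertices. This gives
$$\frac{|S_I(g)|}{|P|}\le\mathbb E\bigl[1-\omega(X/s)\bigr]+(1+o(1))\frac{2h}s\psi(\tau)+e^{-\Omega(n^{1/3})}.$$

If $\tau=0$, the first term vanishes and the last is $o(h/s)$. The bound is then $(1+o(1))\,2h/(s\sqrt{2\pi})$, in agreement with (4.1).

If $\tau>0$, note that $\omega(t)\psi(t)=\psi(\tau)$ for $|t|\le\tau$. The first term therefore tends to $\Pr(|Z|\le\tau)-2\tau\psi(\tau)$, and the whole bound tends to $\Pr(|Z|\le\tau)$. ∎

For the $k$-element chain, $\sigma^2=(k^2-1)/12$. Hence, for fixed $k\ge2$,
$$\phi_R(n)\sim k^n\sqrt{\frac{24}{\pi(k^2-1)n}}.$$
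For even $k$, the parallel cube-split algorithm of [3] therefore exceeds the optimum asymptotically by the factor $\sqrt{(k^2-1)/3}$.

Theorem 5 determines the leading term. A random split gives far greater precision.

**Algorithm 2.**

- Put each coordinate into $I$ independently with probability $1/2$.
- Perform the sweep.

**Theorem 6.** *For every $k$-element poset $R$, every finite poset $Q$ of height $h\ge1$ and every $n\ge1$,*
$$\chi(R^n,h)\le\phi^*(R^n,Q)\le\chi(R^n,h)+2k\left(k-\tfrac12\right)^n.\tag{4.3}$$
*The upper bound holds for the expected number of queries of Algorithm 2 on every monotone function.*

The proof adapts the lattice argument used to find a maximum antichain invariant under all automorphisms [8]; see also [14].

**Proof.** For monotone $g:R^n\to\{0,\dots,h\}$, let $F(g)$ be the average of $|S_I(g)|$ over all $I$. By (1.1) and Lemma 1 it suffices to bound $\max F$.

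By Lemma 2, $F(g\vee\tilde g)+F(g\wedge\tilde g)\ge F(g)+F(\tilde g)$. So if $g$ and $\tilde g$ maximize $F$, then $g\vee\tilde g$ does too. Let $g$ be the pointwise maximum of all maximizers, which is itself a maximizer. Permutations of the coordinates preserve $F$ and hence permute the maximizers. Therefore $g$ is symmetric in its $n$ variables.

The free vertices of $g$ contribute at most $\chi(R^n,h)$ to $F(g)$. Let $v$ be any other vertex, so that $g_-(v)=g(v)=g_+(v)$. Denote by $n_r(v)$ the number of coordinates of $v$ equal to $r$.

Suppose that $g(v)<h$. Then some upper neighbor of $v$ has the value $g(v)$. Say it arises by increasing a coordinate equal to $r$. By symmetry, such a neighbor exists in each of the $n_r(v)$ directions where $v$ has the entry $r$. If one of these directions lies in $J$, then $g^I_+(v)=g(v)$. Thus
$$\Pr\bigl(g^I_+(v)>g(v)\bigr)\le\sum_{r\in R}2^{-n_r(v)}.$$
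This also holds when $g(v)=h$, since the probability is then zero. The dual argument gives the same bound for $\Pr(g^I_-(v)<g(v))$. The vertices that are not free therefore contribute at most
$$2\sum_{r\in R}\sum_{v\in R^n}2^{-n_r(v)}=2k\left(k-\tfrac12\right)^n.\qquad∎$$

For fixed $R$ that is not an antichain, $\chi(R^n,h)=\Omega(k^n/\sqrt n)$ by Theorem 5. So the relative error in (4.3) is exponentially small, uniformly in $Q$.

An error term of this form is unavoidable. Let $Q=\{0,1\}$, and let $R$ consist of a four-element chain and $k-4\ge1$ isolated elements. Then $m=n(k-4)^{n-1}$ of the components of $R^n$ are four-element chains, and each contributes $2$ to $\chi$. Choose $f$ independently and uniformly among the five monotone functions on each of them. On the other components fix $f$ with as many free vertices as possible. Any algorithm makes at least $\chi-2m$ queries in the other components. By the entropy bound, it makes on average at least $m\log_25$ queries in the $m$ chains. Hence
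$$\phi^*(R^n,Q)-\chi(R^n,1)\ge n(k-4)^{n-1}\log_2\tfrac54,$$
and $k-\frac12$ cannot be replaced by $k-4$ in (4.3).

For many posets, (4.3) takes the form of Hansel's formula.

**Corollary.** *Let $R$ be a ranked $k$-element poset with the normalized matching property and log-concave level sizes, and let $Q$ have height $h\ge1$. Then $\phi^*(R^n,Q)$ differs from the total size of the $2h$ largest levels of $R^n$ by at most $2k(k-\frac12)^n$.*

**Proof.** Both properties pass to $R^n$ [11,12]. Normalized matching implies that a set with no chain of $2h+1$ elements is no larger than the $2h$ largest levels together [6]. The free vertices form such a set. Indeed, along a chain $v_1<v_2<\cdots$ of free vertices,
$$g_-(v_i)<g_+(v_i)\le g(v_{i+1})\le g_-(v_{i+2}),$$
while $g_-$ takes only the values $0,\dots,h-1$ there. Conversely, by log-concavity the $2h$ largest levels can be chosen consecutive, and Lemma 4(a) applies with the rank as $X$. So their total size equals $\chi(R^n,h)$. ∎

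Finally we turn from the hardest functions to almost all functions. Let $T\subseteq R^n$ be a set chosen in advance.

**Algorithm 3.**

- Query all vertices of $T$.
- Query all vertices whose values are not implied by these answers.

**Theorem 7.** *Fix a poset $R$ that is not an antichain, and let $w$ be given by (2.1). There are sets $T=T_n$ such that, for every fixed $\varepsilon>0$, Algorithm 3 makes at most $(1+\varepsilon)w$ queries on all but an $o(1)$ fraction of the monotone functions $R^n\to\{0,1\}$. Every deterministic algorithm makes more than $(1-\varepsilon)w$ queries on all but an $o(1)$ fraction of them.*

The proof uses an encoding in the spirit of D. Kleitman [13]. On the binary cube, the structure of almost all monotone functions is known in much greater detail [16].

**Proof.** A window of length $1$ is an antichain. By Lemma 4(b) there are thus at least $2^{(1-o(1))w}$ monotone functions. A deterministic algorithm identifies at most $2^q$ functions within $q$ queries. This proves the lower bound.

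For the upper bound put $k=|R|$. We first note the following fact.

(∗) *A monotone binary function has at most $(1+o(1))w$ zeros with at most $n^{7/8}$ zeros among their upper neighbors. The dual statement holds for units.*

Indeed, the cut arcs leaving a typical zero of this kind have $\lambda$-weight $s^2-O(n^{7/8})$. By (3.1) and (3.2), all cut arcs together weigh at most $k^n\,\mathbb E\max(X,0)\sim s^2w$. There are only $o(w)$ non-typical vertices.

Call a vertex *deep* for $f$ if it is a zero with more than $n^{3/4}$ zeros among its upper neighbors, or a unit with more than $n^{3/4}$ units among its lower neighbors. Let $U$ be the set queried in the second step.

Include each vertex in $T$ independently with probability $n^{-2/3}$. A deep vertex then lies in $U$ with probability at most $e^{-n^{1/12}}$. By Markov's inequality we can fix $T$ with $|T|\le3k^nn^{-2/3}=o(w)$ for which the number of deep vertices in $U$, averaged over $f$, is at most $3k^ne^{-n^{1/12}}$. Call $f$ *good* if $U$ contains at most $w/n$ deep vertices. All but an $o(1)$ fraction of the functions are good.

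Let $U^+$ consist of the vertices of $U$ with more than $n^{7/8}$ lower neighbors in $U$. Let $U^-$ consist of those with more than $n^{7/8}$ upper neighbors in $U$, and put $U^0=U\setminus(U^+\cup U^-)$. These sets depend only on the answers on $T$. Let $E$ consist of the zeros in $U^+$ and the units in $U^-$. Note that $U^+\cap U^-\subseteq E$.

For a good $f$, at most $n^{3/4}|U|+kw$ arcs inside $U$ have equal values at their ends. To see this, count arcs between zeros at their lower ends and arcs between units at their upper ends. Counting the same arcs at their opposite ends gives
$$|E|\le n^{-1/8}|U|+o(w).$$

Apply (∗) to the indicator of the vertices known to be units after the first step. Every vertex of $U$ is a zero of this indicator, and each of its upper neighbors is either a known unit or in $U$. So $|U\setminus U^-|\le(1+o(1))w$. Dually, $|U\setminus U^+|\le(1+o(1))w$. Adding these inequalities gives
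$$|U|+|U^0|\le(2+o(1))w+|E|.$$
Consequently $|U|=O(w)$, $|E|=o(w)$ and $|U^0|\le(2+o(1))w-|U|$.

A good function is determined by its values on $T$, the subset $E$ of $U$, and its values on $E\cup U^0$. The number of good functions with $|U|>(1+\varepsilon/2)w$ is therefore at most $2^{(1-\varepsilon/2+o(1))w}$. This is an $o(1)$ fraction of all monotone functions. Every other good function costs $|T|+|U|\le(1+\varepsilon)w$ queries when $n$ is large. ∎

## 5. Concluding remarks

On the powers of a fixed poset, the asymptotic complexity of monotone recognition is determined by the size and variance of that poset and by the height of the set of values. Identifying the hardest function costs asymptotically no more than verifying the hardest function, and one split of the coordinates is enough to achieve this.

The exponentially small error of Theorem 6 is proved only for the expected cost of a randomized algorithm. For deterministic algorithms we have proved a relative error of $o(1)$. We leave open whether, for every fixed $R$ and $Q$, the difference $\phi(R^n,Q)-\chi(R^n,h)$ is $O(c^n)$ for some $c<|R|$.
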